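\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\DeclareRobustCommand{\stirling}{\genfrac\{\}{0pt}{}}
\newcommand{\minpot}{\textsc{Min Potential}}
\newcommand{\mincost}{\textsc{Min Social Cost}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\st}{\mathbf{s}}
\newcommand{\SC}{\mathrm{SC}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Approximation Factor for Rosenthal's Potential\\ in Polynomial Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

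\begin{abstract}
In a congestion game, every state minimizing Rosenthal's potential is a pure Nash equilibrium, but such a state is NP-hard to find. For polynomial latencies with non-negative coefficients and maximum degree $d\geq 1$, Bil\`o, Fanelli, Gourv\`es, Tsoufis and Vinci determined the threshold of approximability of this problem. Their main theorem states that a supremum of Poisson expectations, introduced by Paccagnan and Gairing, equals a weighted sum $\Lambda_d$ of Stirling numbers of the second kind. We give a short proof of this theorem. A single application of convexity, valid for all $d\geq 1$ at once, replaces the case analysis and the estimates of the original argument.
\end{abstract}

\section{Introduction}

Congestion games describe selfish players who share a set of resources, the latency of each resource being a function of the number of its users. Rosenthal \cite{R73} showed that their pure Nash equilibria are the local minima of a potential function. The search for a global minimum of this function, called \minpot, is therefore a natural way to select an equilibrium.

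With non-decreasing latencies, the problem is tractable when the strategy spaces have enough structure. Fabrikant {\em et al.} \cite{FPT04} solve it for symmetric network games, and Kleer and Sch\"afer \cite{KS21} for a wider class of games described by polytopes. In general, however, Bil\`o {\em et al.} \cite{BFGTV24} show that it is NP-hard already for linear latencies.

The same authors observe that the potential of a game is the social cost of a second game with averaged latencies. The results of Paccagnan and Gairing \cite{PG21} on the social cost then express the threshold of approximability of \minpot\ as a supremum over all admissible latencies and all integers $y\geq 1$. The main theorem of \cite{BFGTV24} (Theorem~5 there) evaluates this supremum for polynomials with non-negative coefficients and maximum degree $d\geq 1$. Its value is
\begin{equation}\label{eq:Lambda}
\Lambda_d:=\sum_{j=1}^d\frac{j+2}{j+1}\stirling{d}{j},
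\end{equation}
where $\stirling{d}{j}$ is a Stirling number of the second kind.

The difficult step is to prove that the supremum is attained at $y=1$. The proof in \cite{BFGTV24}, which is the only earlier one we know of, first differentiates a power series to write the ratio associated with $x^d$ as a rational function of $y$. It then examines this function separately for $d=1$, $d=2$ and $d=3$. For $d\geq 4$, it bounds the denominator by a comparison of areas, and the numerator with the help of a lower bound on Stirling numbers.

\paragraph*{Our contribution.}
We prove the same theorem without computing the ratio at any $y>1$ (Theorem~\ref{thm:main}). We have to compare $1^d+\dots+y^d$ with the expectation of $1^d+\dots+P^d$, where $P$ is a Poisson variable of mean $y$. We cut the latter sum into $y$ consecutive blocks, whose lengths are independent Poisson variables of mean one. By convexity, the $h$-th block contributes in expectation at most $h^d$ times as much as the first. Summing over $h$ shows that $y=1$ is the worst case.

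Stirling numbers are needed only afterwards, to write down the value at $y=1$. The proof that the supremum equals $\Lambda_d$ uses no result of \cite{BFGTV24} or \cite{PG21}.

The theorem also compares $\Lambda_d$ with the Bell number $B_d$. In \cite{BFGTV24}, the relation $\Lambda_d\sim B_d$ is justified by the bounds $B_d\leq\Lambda_d\leq\frac32B_d$; we check in addition that $\Lambda_d/B_d\to1$. As in that paper, the numerical upper bound on $B_d$ is quoted from Berend and Tassa \cite{BT10}, and the algorithmic consequence (Corollary~\ref{cor:apx}) relies on \cite{PG21}.

\paragraph*{Further related work.}
Splitting a Poisson variable into independent summands and then using convexity is a known technique. The closest instance we know is due to Bampis {\em et al.} \cite[Proposition~6(b)]{BKLLS14}. They use Minkowski's inequality to show that, for $q\geq1$, the $q$-th moment of a Poisson variable of mean $y>1$ is at most $y^q$ times that of a Poisson variable of mean one. Makarychev and Sviridenko \cite{MS14} prove a decoupling inequality of this kind for all convex functions. Applied to a power sum as a whole, this technique does not give $\Lambda_d$ (Remark~\ref{rem:blocks}). What we add is its application to the individual terms of the sum, block by block.

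The reduction to the social cost and the passage from monomials to polynomials follow \cite{BFGTV24}. Our evaluation at $y=1$ recovers their variant of Dobinski's formula by the classical method of factorial moments, for which see Rota \cite{R64} and Pitman \cite{P97}.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Mathematical definitions.}
Let $\nat:=\{1,2,\dots\}$ and $[k]:=\{1,\dots,k\}$, with $[0]:=\emptyset$. For $j\in\nat$, we write $(x)_j:=x(x-1)\cdots(x-j+1)$. For $d\in\nat$, the number of partitions of $[d]$ into $j$ non-empty classes is $\stirling{d}{j}$, and $B_d:=\sum_{j\in[d]}\stirling{d}{j}$. Counting the maps from $[d]$ to $[h]$ according to the partition they induce gives
\begin{equation}\label{eq:stirling}
h^d=\sum_{j\in[d]}\stirling{d}{j}(h)_j\qquad\text{for all integers }h\geq0.
\end{equation}

We denote by $P_y$ a Poisson variable of mean $y$, so that $\Pr[P_y=x]=e^{-y}y^x/x!$ for $x=0,1,2,\dots$. All its moments are finite. For $y\in\nat$, it is distributed as the sum of $y$ independent copies of $P_1$. Moreover,
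\begin{equation}\label{eq:factorial}
\E[(P_1)_j]=e^{-1}\sum_{x\geq j}\frac{1}{(x-j)!}=1\qquad\text{for all }j\in\nat.
\end{equation}
Finally, for $q\geq1$ and $a_1,\dots,a_h\geq0$, the convexity of $t\mapsto t^q$ gives
\begin{equation}\label{eq:convex}
(a_1+\dots+a_h)^q\leq h^{q-1}(a_1^q+\dots+a_h^q).
\end{equation}

\bigskip

\noindent{\bf The model.}
A congestion game $\G$ has a finite set $N$ of players and a finite set $R$ of resources. Player $i$ has an explicitly listed, non-empty set of strategies $S_i\subseteq2^R$. Resource $r$ has a latency function $\ell_r:\nat\to\mathbb{R}_{>0}$, and all latency functions are extended by the value $0$ at $0$. A {\em state} $\st$ specifies one strategy per player, and $n_r(\st)$ counts the players whose strategy contains $r$.

For $d\in\nat$, the class $\LL_d$ consists of the latencies given on $\nat$ by $\ell(x)=\sum_{q=0}^d\alpha_qx^q$, where the coefficients $\alpha_q$ are non-negative and not all zero.

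\bigskip

\noindent{\bf Problem statement.}
For a latency $\ell$ and an integer $x\geq0$, put $g_\ell(x):=\sum_{h\in[x]}\ell(h)$. {\em Rosenthal's potential} and the {\em social cost} are, respectively,
\[
\Phi_\G(\st):=\sum_{r\in R}g_{\ell_r}(n_r(\st))
\qquad\text{and}\qquad
\SC_\G(\st):=\sum_{r\in R}n_r(\st)\,\ell_r(n_r(\st)).
\]
\minpot\ and \mincost\ ask for a state minimizing the former and the latter. A {\em $\rho$-approximation algorithm} finds in polynomial time a state whose value is at most $\rho$ times the minimum.

\section{Approximability of \minpot\ with polynomial latencies}

The first two subsections recall where the approximation factor comes from. The third one evaluates it, and uses only the definitions from the first two.

\subsection{Known results for \mincost}

For a latency $f$, an integer $y\in\nat$ and a class $\mathcal{F}$ of latencies, let
\[
\rho_f(y):=\frac{\E[P_y\,f(P_y)]}{y\,f(y)}
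\qquad\text{and}\qquad
\rho_{\mathcal{F}}:=\sup_{f\in\mathcal{F}}\,\sup_{y\in\nat}\rho_f(y).
\]
Call $f$ {\em semi-convex} if the increments of $x\mapsto xf(x)$ on $\nat$ are non-decreasing.

\begin{fact}[{\cite[Corollary~3 and Theorem~1]{PG21}}]\label{fact:PG}
Let $\mathcal{F}$ be a class of positive, non-decreasing and semi-convex latencies.
(i) For every fixed $\epsilon>0$, \mincost\ has a $(\rho_{\mathcal{F}}+\epsilon)$-approximation algorithm on games with latencies in $\mathcal{F}$.
(ii) For every $f\in\mathcal{F}$, it is NP-hard to approximate \mincost\ within any factor smaller than $\sup_{y\in\nat}\rho_f(y)$ on games in which all resources have latency $f$.
\end{fact}

\subsection{From \minpot\ to \mincost}

The {\em average} of a latency $\ell$ is $\tilde\ell(x):=g_\ell(x)/x$, for $x\in\nat$. Let $\tilde\LL_d:=\{\tilde\ell:\ell\in\LL_d\}$, and let $\tilde\G$ be the game $\G$ with every latency replaced by its average.

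\begin{proposition}[\cite{BFGTV24}]\label{prop:reduction}
If $\ell$ is positive and non-decreasing, then $\tilde\ell$ is positive, non-decreasing and semi-convex. Moreover, $\Phi_\G=\SC_{\tilde\G}$ for every game $\G$.
\end{proposition}
\begin{proof}
The running averages of a positive non-decreasing sequence are positive and non-decreasing. The other two claims follow from $x\tilde\ell(x)=g_\ell(x)$, since the increments of $g_\ell$ are the values of $\ell$.
\end{proof}

\subsection{Evaluation of the approximation factor}

\begin{theorem}[{\cite[Theorem~5]{BFGTV24}}]\label{thm:main}
For every $d\in\nat$,
\[
\rho_{\tilde\LL_d}=\Lambda_d,
\]
and the supremum is attained for $\ell(x)=x^d$ and $y=1$. Furthermore, $B_d\leq\Lambda_d\leq\frac32B_d$ and $B_d\leq\left(\frac{0.792\,d}{\ln(d+1)}\right)^d$, and $\Lambda_d/B_d\to1$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Since $x\tilde\ell(x)=g_\ell(x)$, the ratio to be maximized is
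\[
\rho_{\tilde\ell}(y)=\frac{\E[g_\ell(P_y)]}{g_\ell(y)}.
\]
For $q\geq0$, write $g_q(x):=\sum_{h\in[x]}h^q$ and $\lambda_q:=\E[g_q(P_1)]$. The first lemma is the key step.

\begin{lemma}\label{lem:blocks}
For all integers $q\geq0$ and $y\geq1$, we have $\E[g_q(P_y)]\leq\lambda_q\,g_q(y)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
For $q=0$ both sides equal $y$, so let $q\geq1$. Write $P_y=X_1+\dots+X_y$, where the $X_h$ are independent copies of $P_1$. Cut $[P_y]$ into consecutive, possibly empty, blocks of lengths $X_1,\dots,X_y$. The $k$-th element of block $h$ is $X_1+\dots+X_{h-1}+k$, a sum of $h$ non-negative terms. Hence, by \eqref{eq:convex},
\[
g_q(P_y)=\sum_{h\in[y]}\,\sum_{k\in[X_h]}(X_1+\dots+X_{h-1}+k)^q
\leq\sum_{h\in[y]}h^{q-1}\Bigl(\,\sum_{i\in[h-1]}X_hX_i^q+g_q(X_h)\Bigr).
\]
Each of the $h$ terms in the large parentheses has expectation at most $\lambda_q$. For $g_q(X_h)$, this is the definition of $\lambda_q$. For $i<h$, independence and $\E[X_h]=1$ give $\E[X_hX_i^q]=\E[X_i^q]\leq\E[g_q(X_i)]=\lambda_q$. Therefore
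\[
\E[g_q(P_y)]\leq\sum_{h\in[y]}h^{q-1}\cdot h\lambda_q=\lambda_q\,g_q(y).\qedhere
\]
\end{proof}

The second lemma identifies the constant.

\begin{lemma}\label{lem:value}
For every $d\in\nat$, we have $\lambda_d=\Lambda_d$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:value}]
The identity $(h+1)_{j+1}-(h)_{j+1}=(j+1)(h)_j$ telescopes to $\sum_{h=0}^{x-1}(h)_j=(x)_{j+1}/(j+1)$. Summing \eqref{eq:stirling} over $h=0,\dots,x$ and keeping the term $h=x$ apart, we obtain
\[
g_d(x)=\sum_{j\in[d]}\stirling{d}{j}\left(\frac{(x)_{j+1}}{j+1}+(x)_j\right)
\]
for every integer $x\geq0$. At $x=P_1$, the expression in parentheses has expectation $\frac{1}{j+1}+1=\frac{j+2}{j+1}$, by \eqref{eq:factorial}.
\end{proof}

Now take $\ell(x)=\sum_{q=0}^d\alpha_qx^q$ in $\LL_d$ and $y\in\nat$. For $q\leq d$ we have $g_q\leq g_d$ pointwise, hence $\lambda_q\leq\lambda_d$. The two lemmas give
\[
\E[g_\ell(P_y)]=\sum_{q=0}^d\alpha_q\,\E[g_q(P_y)]\leq\lambda_d\sum_{q=0}^d\alpha_q\,g_q(y)=\Lambda_d\,g_\ell(y).
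\]
Equality holds for $\ell(x)=x^d$ and $y=1$, because $g_d(1)=1$. This proves $\rho_{\tilde\LL_d}=\Lambda_d$.

It remains to compare $\Lambda_d$ with $B_d$. The weights in \eqref{eq:Lambda} lie in $[1,\frac32]$, so $B_d\leq\Lambda_d\leq\frac32B_d$. The inequality $B_d\leq(0.792\,d/\ln(d+1))^d$, for all $d\in\nat$, is proved in \cite{BT10}. For the limit, fix $k\in\nat$. At most $k^d$ partitions of $[d]$ have $k$ or fewer classes, so
\[
0\leq\Lambda_d-B_d=\sum_{j\in[d]}\frac{1}{j+1}\stirling{d}{j}\leq k^d+\frac{B_d}{k}.
\]
By \eqref{eq:stirling} and \eqref{eq:factorial}, $B_d=\E[P_1^d]\geq(k+1)^d\Pr[P_1=k+1]$, whence $k^d/B_d\to0$. Thus $\limsup_{d\to\infty}\Lambda_d/B_d\leq1+1/k$ for every $k$, and the limit is $1$.
\end{proof}

The tight approximation result of \cite{BFGTV24} follows.

\begin{corollary}\label{cor:apx}
Fix $d\in\nat$ and $\epsilon>0$. On games with latencies in $\LL_d$, \minpot\ has a $(\Lambda_d+\epsilon)$-approximation algorithm. Approximating it within any factor smaller than $\Lambda_d$ is NP-hard, even when every resource has latency $x^d$.
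\end{corollary}
\begin{proof}
By Proposition~\ref{prop:reduction}, \minpot\ on $\G$ and \mincost\ on $\tilde\G$ have the same states and the same objective, and Fact~\ref{fact:PG} applies to $\mathcal{F}=\tilde\LL_d$. Use part (i) for this class, and part (ii) for the average of $x^d$. By Theorem~\ref{thm:main}, both suprema equal $\Lambda_d$.
\end{proof}

\begin{remark}[The role of the blocks]\label{rem:blocks}
One could try to apply convexity to the power sum as a whole. For $g_1(t)=t(t+1)/2$, this gives $g_1(X_1+\dots+X_y)\leq\frac1y\sum_{h\in[y]}g_1(yX_h)$, and bounds the ratio by
\[
\frac{\E[g_1(yP_1)]}{g_1(y)}=\frac{2y+1}{y+1}.
\]
This bound tends to $2$, whereas $\Lambda_1=\frac32$. Lemma~\ref{lem:blocks} avoids the loss by comparing block $h$ directly with the term $h^q$ of the denominator.
\end{remark}

\begin{remark}[Real exponents]\label{rem:real}
The proof of Lemma~\ref{lem:blocks} holds unchanged for every real $q\geq1$. Let $d\geq1$ be real, and consider the non-zero finite combinations, with non-negative coefficients, of the powers $x^q$ with $q\in\{0\}\cup[1,d]$. The argument above shows that the supremum of $\rho_{\tilde\ell}(y)$ over these latencies and over $y\in\nat$ is $\lambda_d=e^{-1}\sum_{x\geq1}g_d(x)/x!$.
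\end{remark}

\section{Conclusion}

The value $\Lambda_d$ results from one convexity inequality, which places the worst case at $y=1$, and one telescoping sum, which evaluates it. The first step uses the Poisson distribution only through its decomposition into independent, identically distributed, non-negative integer variables with mean one and finite moments. It would be interesting to characterize the non-decreasing latencies $\ell$ for which $\rho_{\tilde\ell}(y)$ is largest at $y=1$.

\end{document}
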